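\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tP}{\tilde\Phi}
\newcommand{\tT}{\tilde{\mathcal{T}}}

\title{\bf Error Bounds Verifiable in Linear Time for Neural Observers of Uniformly Detectable Networks on Hereditarily Hyperfinite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the error of a neural observer for $N$ coupled nonlinear systems can be certified at a cost linear in $N$. The networks considered are control-affine and have bounded degree, nearest-neighbor coupling, uniformly $C^2$ data and a forward-invariant box of states. Suppose that some estimator, possibly centralized, satisfies a robust exponential error bound with constants independent of $N$. Suppose also that the graphs are hereditarily hyperfinite, as lattices and bounded-degree planar graphs are. We prove that a bound of the same form is then achieved by a distributed observer made of a model copy, Kazantzis--Kravaris/Luenberger (KKL) filters and neural networks of bounded size, and that this bound can be verified in time $O(N)$. No small-gain or weak-coupling condition is needed. The graph condition is sharp: on every other class of bounded degree, there are such networks for which no estimator with bounded communication speed has constants independent of $N$. On general bounded-degree graphs, polynomial-time checkable certificates of any form do not always exist, unless $\mathrm{NP}=\mathrm{coNP}$.
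\end{abstract}

\section{Introduction}

A learned observer can be trusted in a critical application only if its error is bounded before it is deployed. KKL observers \cite{KK,AP} lend themselves to such bounds, because they pass the measurement through a stable linear filter and leave only static maps to be learned \cite{Niazi}. Berin-Costain, Wang, Morris and Liu \cite{source} bounded the error of a learned KKL observer by three worst-case quantities, and certified these quantities with a neural network verifier for two planar oscillators. A sequel \cite{sequel} removes the approximation bias under contraction conditions on a tube, which are tested by sampling. Both papers leave higher-dimensional systems for future work, and \cite{source} also asks for inputs and richer error models.

Dimension is the basic difficulty. Each certified quantity is a supremum over the whole state region, and the cost of subdividing that region is exponential in the number of states. Large systems are often networks, so one would like to verify them piece by piece. Compositional neural certificates \cite{Zhang} and partition-based moving horizon estimators \cite{Farina} work in this way, and a learned distributed observer is proposed in \cite{distributed}. The usual compositional conditions are only sufficient, however. When they fail, one does not know whether the system or the method is at fault.

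For linear networks, it is well understood that global designs inherit spatial localization \cite{Bamieh,Duan}. In particular, Cheng, Jiang and Sun \cite{CJS} proved that the stability of a linear sensing matrix on a graph of polynomial growth can be checked on small overlapping subsystems. Nonlinear localization results are available under strict monotonicity \cite{Sun}, or near a regular solution of an optimization problem \cite{Shin}. For general nonlinear systems, incremental detectability is necessary for robust estimation \cite{SW,ART}, and it is sufficient if a global nonconvex problem is solved online \cite{KM}. We know of no result that derives a locally verifiable observer from detectability alone.

This paper proves such a result for smooth control-affine networks of bounded degree with an invariant box of states. We give an error certificate that consists of one inequality for each of a family of small blocks of nodes. It implies global exponential convergence for all admissible inputs, and robustness to measurement noise and process disturbances (Proposition~\ref{prop:sound}). Our main result (Theorem~\ref{thm:main}) concerns hereditarily hyperfinite graphs. On these, the certificate can be met by neural networks of bounded size, and verified in linear time, whenever any estimator has a robust exponential bound with size-independent constants. Theorem~\ref{thm:sharp} shows that this conclusion fails on every other class of bounded-degree graphs. Theorem~\ref{thm:hard} shows that, unless $\mathrm{NP}=\mathrm{coNP}$, no other type of certificate covers all bounded-degree graphs in polynomial time. These results concern the dependence on the size of the network. The constants are large, and we report no experiments.

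\section{Preliminaries}

\subsection{Networks and Estimators}

Let $G$ be a graph with node set $V$, $|V|=N$, and degree at most $D$, where $D\ge2$. We write $d$ for the graph distance and $\B_r(S)$ for the set of nodes within distance $r$ of a node or set $S$. Consider the network
\begin{equation}\label{eq:system}
\dot x_i=f_i(x)+g_i(x)u_i+w_i,\qquad y_i=h_i(x)+v_i,\qquad i\in V.
\end{equation}
The state lies in $\X=([-1,1]^{n_x})^V$. The known input $u_i(t)\in[-1,1]^{n_u}$ is measurable, and $y_i\in\mathbb{R}^{n_y}$. A node without a sensor has $h_i=0$. The unknown signals $v$ and $w$ are locally square integrable. When $w\ne0$, we consider only trajectories that remain in $\X$. The norm $\|\cdot\|$ is Euclidean, and $x_S$ is the restriction of $x$ to $S\subset V$.

An \emph{estimator} is any causal map from an initial guess $\hat x_0\in\X$ and the signals $u,y$ to a signal $\hat x$. It is \emph{robust with constants $(C,\mu)$}, where $\mu>0$, if for all trajectories, initial guesses and $t\ge0$,
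\begin{equation}\label{eq:robust}
\|\hat x(t)-x(t)\|^2\le Ce^{-\mu t}\|\hat x_0-x(0)\|^2
+C\int_0^te^{-\mu(t-t')}\bigl(\|v(t')\|^2+\|w(t')\|^2\bigr)dt'.
\end{equation}
Dividing by $N$ turns this into a bound on the mean square error per node.

\subsection{Assumptions and Graph Classes}

\begin{assumption}[Regularity and invariance]\label{as:reg}
The maps $f_i,g_i,h_i$ are $C^2$ and depend only on $x_{\B_1(i)}$. Their entries and their partial derivatives of order at most two are bounded on $\X$ by an integer $M$. For $w=0$, the box $\X$ is forward invariant under every input.
\end{assumption}

\begin{assumption}[Uniform detectability]\label{as:det}
There are $C_0,\mu_0>0$ such that any two solutions in $\X$ with the same input and $w=0$ satisfy, for all $t\ge0$,
\[
\|x(t)-x'(t)\|^2\le C_0e^{-\mu_0t}\|x(0)-x'(0)\|^2+C_0\int_0^t\|h(x(t'))-h(x'(t'))\|^2dt'.
\]
\end{assumption}

Assumption~\ref{as:det} is necessary for \eqref{eq:robust}, with the same constants, by a standard argument \cite{SW,ART}. Given the guess $x'(0)$ and the output $h(x')$, a robust estimator must return $x'$. The same data arise from $x$ with the noise $v=h(x')-h(x)$, and \eqref{eq:robust} then gives the inequality above.

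We call $D,n_x,n_u,n_y,M,C_0,\mu_0$ the \emph{structural constants}. They do not include $N$, and none of them is assumed small.

\begin{definition}\label{def:hyper}
A class $\G$ of graphs of degree at most $D$ is \emph{hereditarily hyperfinite} if, for every $\varepsilon>0$, there is $s$ with the following property. From every induced subgraph of a graph in $\G$, one can delete at most a fraction $\varepsilon$ of the nodes so that each remaining component has at most $s$ nodes.
\end{definition}

By the separator theorems \cite{LT,AST}, examples include the bounded-degree trees, planar graphs, and graphs that exclude a fixed minor. Further examples are the classes of \emph{subexponential growth}, in which $|\B_r(i)|\le e^{o(r)}$ uniformly. Indeed, in any induced subgraph a ball must fail to grow by the factor $1+\varepsilon$ at some bounded radius, and one can cut it out and repeat. This covers subgraphs of lattices of any fixed dimension. Expanders are not hereditarily hyperfinite.

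For running times, we assume that $f_i,g_i,h_i$ and their Jacobians can be evaluated at a rational point to a given precision in a time that depends only on the point and the precision. Operations on node indices have unit cost.

\section{Computable Estimation Error Certificate}

Only Assumption~\ref{as:reg} is used in this section.

\subsection{Local Approximation of the KKL Transformation}

As in \cite{source}, we use the KKL filter with $A=-\operatorname{diag}(1,\dots,m)$ and $B=\mathbf 1_m$. It is applied separately to each scalar signal. Fix a period $\tau>0$, let $\phi_t(x,u)$ be the flow of \eqref{eq:system} with $w=0$, and define
\[
\Phi(x,u)=\phi_\tau(x,u),\qquad
\T(x,u)=\int_0^\tau e^{A(\tau-t)}B\,h(\phi_t(x,u))\,dt.
\]
Thus $\T$ is a finite-horizon KKL transformation, written as a function of the state at the start of the window. It need not be injective.

Fix an integer $\ell\ge1$. Define $\tP_i$ and $\tT_i$ by the same formulas at node $i$, but for the network in which every node at distance at least $\ell$ from $i$ has zero velocity. This network also leaves $\X$ invariant, since invariance of a box is a sign condition on each velocity coordinate. The maps $\tP_i$ and $\tT_i$ depend only on the states and inputs in $\B_\ell(i)$, and all coordinates of $\tT$ lie in $[-M,M]$.

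For node weights $\sigma_i\ge0$, put $\|x\|_\sigma^2=\sum_i\sigma_i\|x_i\|^2$. We give the inputs on $[0,\tau]$ the metric
\[
\rho(u,u')=\max_{0\le t\le\tau}\Bigl\|\int_0^t(u-u')\Bigr\|_\infty,
\]
in which they form a compact space by the Arzel\`a--Ascoli theorem.

\begin{lemma}\label{lem:local}
There are a number $L\ge1$ and a sequence $\delta_\ell\to0$, computable from $D,n_x,n_u,n_y,M,\tau,m$, such that the following hold for every $\ell$.
\begin{enumerate}[(i)]
\item Suppose $\sigma_i\le2\sigma_j$ for all adjacent $i,j$. For each input, $\tP$ and $\tT$ are $L$-Lipschitz in $x$ with respect to $\|\cdot\|_\sigma$, while $\Phi-\tP$ and $\T-\tT$ are $\delta_\ell$-Lipschitz.
\item Each entry of $\partial_x\tP$ and $\partial_x\tT$ is $L$-Lipschitz in $(x,u)$ with respect to $\|x-x'\|_\infty+\rho(u,u')$.
\end{enumerate}
\end{lemma}

\begin{proof}
We write $c$ for constants computable from the listed data. The first two derivatives of the velocity field have operator norms at most $c$ with respect to $\|\cdot\|_\infty$, whether or not nodes are frozen. By Gronwall's inequality, all first and second partial derivatives of $\Phi,\T,\tP,\tT$ in $x$ are bounded by $c$.

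We next use the classical finite-propagation estimate. Suppose two solutions in $\X$ have the same initial values and obey the same equations on $\B_{r-1}(i)$, where $r\ge1$. Let $E_k(t)$ be their largest coordinate difference on $\B_k(i)$. Then $E_r\le2$, and $E_k(t)\le c\int_0^tE_{k+1}$ for $k<r$. Hence $E_1\le2(c\tau)^{r-1}/(r-1)!$.

With $\epsilon_r=c^r/r!$ for a suitable $c$, this has two consequences. First, the coordinates of $\Phi-\tP$ and $\T-\tT$ are bounded by $\epsilon_\ell$. Second, a coordinate at node $i$ of any of the four maps changes by at most $\epsilon_r$ when the state of one node at distance $r\ge1$ is changed.

A function $\psi$ on $[-1,1]$ with oscillation at most $\epsilon$ and $|\psi''|\le c$ satisfies $|\psi'|\le\epsilon/t+ct$ for every $t\in(0,1]$. The sequence $\epsilon_r$ is bounded. Therefore the $(i,j)$ block of each Jacobian has norm at most $c\sqrt{\epsilon_{d(i,j)}}$, and for the two differences it has norm at most $c\sqrt{\epsilon_{\max(\ell,d(i,j))}}$. At most $D^r$ nodes lie at distance $r$ from a given node, and $\sigma_i\le2^{d(i,j)}\sigma_j$. Schur's test and the convexity of $\X$ give (i) with
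\[
L=c\sum_{r\ge0}(2D)^r\sqrt{\epsilon_r},\qquad
\delta_\ell=c\sum_{r\ge0}(2D)^r\sqrt{\epsilon_{\max(\ell,r)}}.
\]

For (ii), the flow and one column of its Jacobian together solve a control-affine equation $\dot X=F_0(X)+F_1(X)u$. Along these solutions, $F_0$ and $F_1$ are bounded and Lipschitz in $\|\cdot\|_\infty$ with constant $c$. For two solutions $X,X'$, integration by parts gives $\|\int_0^tF_1(X')(u-u')\|_\infty\le c\rho(u,u')$. Gronwall's inequality then proves (ii), after enlarging $L$.
\end{proof}

\subsection{The Observer}

A \emph{block} is a connected set $S$ of at most $s$ nodes. We write
\[
S'=\B_\ell(S),\qquad S''=\B_{2\ell}(S),\qquad \partial S=S''\setminus S.
\]
A \emph{fractional partition} is a family of blocks with weights $\alpha_S>0$ such that $\sum_{S\ni i}\alpha_S=1$ for every node $i$. Its \emph{boundary weight} is
\[
\beta=\max_{j\in V}\sum_{S:\,j\in\partial S}\alpha_S.
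\]

The observer starts from $\hat x_0$. At the start of each period of length $\tau$, it stores $\xi=\hat x$ and resets two filter states $z$ and $\omega$ to zero. During the period it runs
\begin{equation}\label{eq:flow}
\dot{\hat x}_i=f_i(\hat x)+g_i(\hat x)u_i,\qquad
\dot z_i=Az_i+B\bigl(y_i-h_i(\hat x)\bigr),\qquad
\dot\omega_i=A'\omega_i+B'u_i,
\end{equation}
where $(A',B')$ is the same type of filter, of order $m'$. Let $\omega(u)$ be the final value of $\omega$, and let $\bar z$ be the final value of $z$ with each coordinate clipped to $[-2M,2M]$. At the end of the period, the estimate is updated by
\begin{equation}\label{eq:jump}
\hat x_i^+=\Pi\Bigl(\hat x_i+\sum_{S\ni i}\alpha_S\bigl[K_S(\xi_{S''},\omega_{S''},\bar z_{S'})\,\bar z_{S'}\bigr]_i\Bigr).
\end{equation}
Here $\Pi$ clips each coordinate to $[-1,1]$, and the gain $K_S$ is a matrix-valued neural network whose rows are indexed by the states in $S$. Node $i$ reads only variables held within distance $R:=s+2\ell$.

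\subsection{Error Bound on State Estimation}

We say that $K_S$ \emph{satisfies the block inequality with constants $(q,\Lambda)$} if
\begin{multline}\label{eq:block}
\bigl\|\bigl(\tP(x,u)-\tP(\xi,u)\bigr)_S-K_S(\xi_{S''},\omega(u)_{S''},\zeta)\,\zeta\bigr\|\\
\le q\|x-\xi\|+\Lambda\bigl\|\zeta-\bigl(\tT(x,u)-\tT(\xi,u)\bigr)_{S'}\bigr\|
\end{multline}
for all inputs $u$, all $x,\xi\in\X$ that agree outside $S$, and all $\zeta$ with $\|\zeta\|_\infty\le2M$. This condition involves only the nodes in $S''$.

\begin{proposition}\label{prop:sound}
Suppose that Assumption~\ref{as:reg} holds, that every $K_S$ satisfies \eqref{eq:block} with $q,\Lambda>0$, and that
\begin{equation}\label{eq:gamma}
2q+2(1+\Lambda)\bigl(L\sqrt\beta+\delta_\ell\bigr)\le\gamma<1.
\end{equation}
Then the observer \eqref{eq:flow}--\eqref{eq:jump} satisfies \eqref{eq:robust} with $\mu=\tau^{-1}\log(1/\gamma)$ and a constant $C$ computable from $D,n_x,n_u,n_y,M,\tau,m,\Lambda,\gamma$. The same bound holds with all norms replaced by $\|\cdot\|_\sigma$, for any weights such that $\sigma_i\le2\sigma_j$ whenever $d(i,j)\le R$.
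\end{proposition}

\begin{proof}
We prove the weighted bound, which includes the case $\sigma\equiv1$. Here $c$ denotes constants computable from the listed data. Consider one period, with initial state $x$ and initial estimate $\xi$, and omit $u$ from the notation. Put
\[
e=x-\xi,\qquad a=\tP(x)-\tP(\xi),\qquad b=\tT(x)-\tT(\xi).
\]
Let $W^2$ be the integral of $\|v\|_\sigma^2+\|w\|_\sigma^2$ over the period. The velocity field and $h$ are $c$-Lipschitz in $\|\cdot\|_\sigma$, so the true trajectory stays within $cW$ of $\phi_t(x)$. By Lemma~\ref{lem:local}, the final filter state is $z=b+\nu$, and the error just before the update is $a+\nu'$, where
\begin{equation}\label{eq:nu}
\|\nu\|_\sigma,\ \|\nu'\|_\sigma\le\delta_\ell\|e\|_\sigma+cW.
\end{equation}

Fix a block $S$. Let $x^S$ equal $x$ on $S$ and $\xi$ elsewhere. This point lies in $\X$ because $\X$ is a box. On $S'$, the maps $\tP$ and $\tT$ depend only on the states in $S''$. Hence replacing $x$ by $x^S$ changes each of $a_S$ and $b_{S'}$ by at most $L\|e_{\partial S}\|$. Also, clipping does not move any coordinate of $z$ away from $b$. Applying \eqref{eq:block} to $x^S$, $\xi$ and $\zeta=\bar z_{S'}$ shows that $r^S:=a_S-K_S\bar z_{S'}$ satisfies
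\[
\|r^S\|\le q\|e_S\|+(1+\Lambda)L\|e_{\partial S}\|+\Lambda\|\nu_{S'}\|.
\]

Let $r_i=\sum_{S\ni i}\alpha_Sr^S_i$ and $\sigma_S=\max_{i\in S}\sigma_i$. Then $\sigma_S\le2\sigma_j$ for all $j\in S''$. The inequalities of Jensen and Minkowski give
\[
\|r\|_\sigma\le\Bigl(\sum_S\alpha_S\sigma_S\|r^S\|^2\Bigr)^{1/2}
\le\sqrt2\Bigl(q\|e\|_\sigma+(1+\Lambda)L\sqrt\beta\,\|e\|_\sigma+\Lambda\sqrt{1+\beta}\,\|\nu\|_\sigma\Bigr).
\]
Before $\Pi$ is applied, the updated error is $r+\nu'$, and $\Pi$ does not increase the size of any of its coordinates. Condition \eqref{eq:gamma} implies $\beta<1$. Using \eqref{eq:nu}, we obtain $\|e^+\|_\sigma\le\gamma\|e\|_\sigma+cW$, and hence
\[
\|e^+\|_\sigma^2\le\gamma\|e\|_\sigma^2+\frac{c^2W^2}{1-\gamma}.
\]
Iterating over the periods and applying Gronwall's inequality between updates proves the claim.
\end{proof}

\begin{remark}
In comparison with \cite{source}, $q$ replaces the PDE residual and the reconstruction error, and $\Lambda$ replaces the Lipschitz constant of the decoder. Since $q$ multiplies the current error, inexact learning leaves no bias. This comes from multiplying a learned gain by an innovation, as in \cite{Revach}, whereas \cite{sequel} uses an invertible encoder. The averaging of overlapping block corrections is borrowed from Schwarz methods \cite{SZA}. It is important that $\Lambda$ is not the Lipschitz constant of a neural network. Such a constant could grow with the size of the block and cancel the decrease of $\beta$ in \eqref{eq:gamma}.
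\end{remark}

\section{Existence and Verification of the Certificate}

We show that \eqref{eq:block} can be met with a small $q$ and with a $\Lambda$ that is independent of both $\ell$ and the block. We then make the boundary weight small.

\subsection{A Bounded Number of Filters per Sensor}

\begin{lemma}\label{lem:filter}
Let Assumptions~\ref{as:reg} and~\ref{as:det} hold, and let $\theta>0$. There are positive integers $\tau,m,\Gamma,\ell_0$, depending only on $\theta$ and the structural constants, such that for all $\ell\ge\ell_0$, all $u$ and all $x,x'\in\X$,
\begin{equation}\label{eq:det}
\|\tP(x,u)-\tP(x',u)\|\le\theta\|x-x'\|+\Gamma\|\tT(x,u)-\tT(x',u)\|.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\tau$ with $C_0e^{-\mu_0\tau}\le\theta^2/9$. For every $\varepsilon>0$ there is $m$ such that all scalar functions $\psi\in H^1(0,\tau)$ satisfy
\begin{equation}\label{eq:moments}
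\|\psi\|_{L^2}^2\le\varepsilon^2\|\psi\|_{H^1}^2+m\sum_{k=1}^m\Bigl(\int_0^\tau e^{-k(\tau-t)}\psi(t)\,dt\Bigr)^2.
\end{equation}
Otherwise there would be a sequence of unit $L^2$ norm, bounded in $H^1$, along which each of these integrals tends to zero. A subsequence would converge in $L^2$ to a nonzero function orthogonal to every $e^{kt}$, $k\ge1$. This contradicts the Weierstrass theorem.

The map $h$ and its derivative along the velocity field are Lipschitz in the Euclidean norm, uniformly in $N$ and $u$. Hence the signal $h(\phi_t(x,u))-h(\phi_t(x',u))$ has $H^1$ norm at most $c\|x-x'\|$, where $c$ depends only on $\tau$ and the structural constants. Choose $\varepsilon$ with $\sqrt{C_0}\,c\varepsilon\le\theta/3$, and sum \eqref{eq:moments} over the coordinates of this signal. With $\Gamma\ge\sqrt{C_0m}$, Assumption~\ref{as:det} gives
\[
\|\Phi(x,u)-\Phi(x',u)\|\le\tfrac23\theta\|x-x'\|+\Gamma\|\T(x,u)-\T(x',u)\|.
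\]
By Lemma~\ref{lem:local}, \eqref{eq:det} follows once $(1+\Gamma)\delta_\ell\le\theta/3$.
\end{proof}

\subsection{Neural Gains of Bounded Size}

\begin{lemma}\label{lem:gain}
Fix the structural constants, the quantities in Lemma~\ref{lem:filter}, $\ell\ge\ell_0$ and $s$. There are an order $m'$ and a finite list of $\tanh$ networks, each with one hidden layer and rational weights, with the following property. For every network satisfying Assumptions~\ref{as:reg} and~\ref{as:det} and every block $S$, some member of the list satisfies \eqref{eq:block} with constants $(5\theta,5\Gamma)$.
\end{lemma}

\begin{proof}
First fix the network and the block. For $x$ and $\xi$ that agree outside $S$, put
\[
\eta=x_S-\xi_S,\qquad a=\bigl(\tP(x,u)-\tP(\xi,u)\bigr)_S,\qquad b=\bigl(\tT(x,u)-\tT(\xi,u)\bigr)_{S'}.
\]
We regard $a$ and $b$ as functions of $x_S$ with parameters $(\xi,u)$. By Lemma~\ref{lem:local}, they and their Jacobians are jointly continuous. A change of $x_S$ affects $\tT$ only on $S'$. Therefore \eqref{eq:det} restricts to the block with no loss in the constants:
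\begin{equation}\label{eq:restricted}
\|a(x_S)-a(x_S')\|\le\theta\|x_S-x_S'\|+\Gamma\|b(x_S)-b(x_S')\|.
\end{equation}
Define $J=\theta\|\eta\|+\Gamma\|\zeta-b\|$. Since $\|b\|\le L\|\eta\|$,
\begin{equation}\label{eq:coercive}
\|\eta\|+\|\zeta\|\le c_1J,\qquad c_1:=(1+L)/\theta+1/\Gamma.
\end{equation}
Let $\mathcal P$ be the compact space of triples $(\xi_{S''},u_{S''},\zeta)$. We claim that each point $(\xi^0,u^0,\zeta^0)$ of $\mathcal P$ has a neighborhood on which one constant matrix $K$ satisfies
\begin{equation}\label{eq:threeJ}
\|a-K\zeta\|\le3J\qquad\text{for all }x_S.
\end{equation}

\emph{Case $\zeta^0\ne0$.} At the given point, let $x_S^*$ minimize $J$, as in moving horizon estimation \cite{KM}. Choose $K$ with $K\zeta^0=a(x_S^*)$. By \eqref{eq:restricted} and the triangle inequality,
\[
\|a(x_S)-K\zeta^0\|\le J(x_S)+J(x_S^*)\le2J(x_S).
\]
By \eqref{eq:coercive}, $J$ is bounded away from zero. Uniform continuity now gives \eqref{eq:threeJ} on a neighborhood.

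\emph{Case $\zeta^0=0$.} Let $F_a$ and $F_b$ be the Jacobians of $a$ and $b$ at $x_S=\xi^0_S$ for the parameters $(\xi^0,u^0)$. Differentiate \eqref{eq:restricted} at interior points and use continuity. This gives $\|F_a\eta\|\le\theta\|\eta\|+\Gamma\|F_b\eta\|$ for every vector $\eta$.

Let $J_0(\eta)=\theta\|\eta\|+\Gamma\|\zeta-F_b\eta\|$. The minimizer $\eta^*$ of $\theta^2\|\eta\|^2+\Gamma^2\|\zeta-F_b\eta\|^2$ is linear in $\zeta$, and $J_0(\eta^*)\le\sqrt2J_0(\eta)$ for all $\eta$. Define $K$ by $K\zeta=F_a\eta^*$. Then
\[
\|F_a\eta-K\zeta\|\le J_0(\eta)+J_0(\eta^*)\le(1+\sqrt2)J_0(\eta).
\]
Given $\varepsilon>0$, there is $\delta>0$ such that $\|a-F_a\eta\|$ and $\|b-F_b\eta\|$ are at most $\varepsilon\|\eta\|$ whenever $\|\eta\|\le\delta$ and $(\xi,u)$ is close to $(\xi^0,u^0)$. Since $1+\sqrt2<3$ and $J\ge\theta\|\eta\|$, a small $\varepsilon$ gives \eqref{eq:threeJ} for $\|\eta\|\le\delta$. If $\|\eta\|>\delta$, then $J\ge\theta\delta$, and \eqref{eq:restricted} with $x_S'=\xi_S$ gives
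\[
\|a-K\zeta\|\le J+(\Gamma+\|K\|)\|\zeta\|.
\]
This is at most $3J$ for small $\zeta$, which proves the claim.

\emph{Approximation by a neural network.} Condition \eqref{eq:threeJ} is convex in $K$. A partition of unity therefore gives a continuous matrix function $K$ on $\mathcal P$ that satisfies it everywhere. The integrals $\int_0^\tau e^{-k(\tau-t)}u(t)\,dt$, $k\ge1$, separate inputs, and integration by parts shows that they are $2$-Lipschitz with respect to $\rho$. By the Stone--Weierstrass theorem, $K$ is a uniform limit of polynomials in $\xi$, $\zeta$ and finitely many of these integrals. Continuous functions on a compact subset of Euclidean space are uniform limits of $\tanh$ networks with one hidden layer \cite{Cybenko}, and the weights can be taken rational. For some $m'$, we thus obtain a network $K_S(\xi,\omega(u),\zeta)$ within $1/c_1$ of $K$ in operator norm. By \eqref{eq:coercive}, it satisfies $\|a-K_S\zeta\|\le4J$.

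\emph{A finite list suffices.} Now let the network and the block vary. Number the nodes of $S''$ so that those of $S$ come first, followed by those of $S'\setminus S$. The triple $(|S|,|S'|,|S''|)$ takes finitely many values. For each value, the pairs $(\partial_{x_S}\tP_S,\partial_{x_S}\tT_{S'})$ form a bounded, equi-Lipschitz family on one compact space, by Lemma~\ref{lem:local}. By the Arzel\`a--Ascoli theorem, some finite subfamily is $\varepsilon$-dense in the uniform operator norm, where $\varepsilon=\theta/(1+4\Gamma)$. Construct a gain as above for each member of this subfamily, and let $m'$ be the largest order needed.

For an arbitrary block, the functions $a$ and $b$ differ by at most $\varepsilon\|\eta\|$ from those of some member. The gain of that member then satisfies
\[
\|a-K_S\zeta\|\le4J+(1+4\Gamma)\varepsilon\|\eta\|\le5J.\qedhere
\]
\end{proof}

\subsection{Verification Regions}

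The next lemma is essentially the known equivalence between hereditary hyperfiniteness and its fractional form \cite{Elek,RWZ}. We include a proof of the version that we need.

\begin{lemma}\label{lem:partition}
Let $\G$ be hereditarily hyperfinite. For every $\ell$ and $\beta_0>0$, there are integers $s$ and $Q$ such that every graph in $\G$ has a fractional partition with blocks of at most $s$ nodes, weights in $Q^{-1}\mathbb Z$, and $\beta\le\beta_0$.
\end{lemma}

\begin{proof}
Fix an integer $k\ge2$ and positive node weights $\sigma_i$ with sum one. Assign to node $i$ the level $\lfloor\log_{Dk}\sigma_i\rfloor$. Delete every node that has a neighbor more than $Dk$ times heavier. This removes weight at most $1/k$, and the levels of remaining adjacent nodes differ by at most one. Next delete the lightest residue class of levels modulo $k$, which has weight at most $1/k$. Within each remaining component, the weights differ by a factor of at most $(Dk)^k$. Apply Definition~\ref{def:hyper} to each component with $\varepsilon=k^{-1}(Dk)^{-k}$. In total we have deleted a set $Z$ of weight at most $3/k$, and the components of $G-Z$ have at most $s$ nodes, where $s$ depends only on $\G$ and $k$.

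By continuity, such a set also exists for nonnegative weights. The minimax theorem then gives a random set $Z$, with the same bound on the components, such that $\Pr(i\in Z)\le3/k$ for every $i$. Partition $V$ into the components of $G-Z$ and the singletons of $Z$, and let $\alpha_S$ be the probability that $S$ is a part.

Put $n_\ell=D^{2\ell+1}$, so that $|\B_{2\ell}(j)|\le n_\ell$. A node $j$ lies in $\partial S$ for at most $n_\ell$ parts $S$, and for none if $\B_{2\ell}(j)$ avoids $Z$. Hence $\beta\le3n_\ell^2/k$, which is at most $\beta_0/2$ for large $k$.

Finally, round the weights down to multiples of $1/Q$ and give the deficit at each node to its singleton. A node lies in at most $c_s$ blocks, where $c_s$ depends only on $D$ and $s$. The rounding therefore increases $\beta$ by at most $n_\ell c_s/Q$, which is at most $\beta_0/2$ for large $Q$.
\end{proof}

\subsection{Main Result}

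\begin{theorem}\label{thm:main}
Fix the structural constants and a hereditarily hyperfinite class $\G$. There are constants $\tau,R,P,C,\mu>0$, independent of $N$, with the following property. Every network \eqref{eq:system} on a graph in $\G$ that satisfies Assumptions~\ref{as:reg} and~\ref{as:det} has an observer \eqref{eq:flow}--\eqref{eq:jump} of period $\tau$ such that:
\begin{enumerate}[(i)]
\item each node has at most $P$ states, evaluates $\tanh$ networks described by at most $P$ bits in total, and reads only variables held within distance $R$;
\item the observer is robust with constants $(C,\mu)$;
\item the bound in (ii) is verified by a deterministic algorithm in time at most $PN$. Any bound accepted by this algorithm is valid under Assumption~\ref{as:reg} alone.
\end{enumerate}
If $\G$ has subexponential growth, there is also a constant $C'$, independent of $N$, such that
\[
\limsup_{t\to\infty}\ \max_{i\in V}\|\hat x_i(t)-x_i(t)\|\le C'\bar v
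\]
whenever $\|v_j(t)\|^2+\|w_j(t)\|^2\le\bar v^2$ for all $j$ and $t$.
\end{theorem}

\begin{proof}
We choose the constants in the following order. Take $\theta=1/48$ and apply Lemma~\ref{lem:filter}. This fixes $\tau$, $m$ and $\Gamma$, and hence $L$ and the sequence $\delta_\ell$. Set $q=6\theta=1/8$ and $\Lambda=6\Gamma$. Choose $\ell\ge\ell_0$ and $\beta_0>0$ with
\[
2(1+\Lambda)\delta_\ell<\tfrac18,\qquad 2(1+\Lambda)L\sqrt{\beta_0}<\tfrac18.
\]
Apply Lemma~\ref{lem:partition} to obtain the blocks, and then Lemma~\ref{lem:gain} to obtain the gains. Now \eqref{eq:block} holds, and \eqref{eq:gamma} holds strictly with $\gamma=1/2$. Each node belongs to at most $Q$ blocks of positive weight. This proves (i), and Proposition~\ref{prop:sound} proves (ii).

For the last assertion, apply Proposition~\ref{prop:sound} with $\sigma_j=2^{-d(i,j)/R}$. It gives
\[
\limsup_{t\to\infty}\|\hat x_i(t)-x_i(t)\|^2\le\frac C\mu\,\bar v^2\sum_j2^{-d(i,j)/R},
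\]
and subexponential growth bounds the sum uniformly.

It remains to prove (iii). The verifier receives the observer, the numbers $q,\Lambda,\gamma$, and a mesh size $\kappa$. There are at most $QN$ blocks, so it can check the fractional partition and \eqref{eq:gamma} in time $O(N)$. It must then check \eqref{eq:block} for each block.

We use the notation of Lemma~\ref{lem:gain}. Both sides of \eqref{eq:block} vanish at $(\eta,\zeta)=0$. Elsewhere, write $(\eta,\zeta)=t(\eta_1,\zeta_1)$ with $t=\|\eta\|+\|\zeta\|$. We have $a=\bar F_a\eta$ and $b=\bar F_b\eta$, where $\bar F_a$ and $\bar F_b$ are the Jacobians averaged over the segment from $\xi$ to $x$. Thus \eqref{eq:block} says that the margin
\[
q\|\eta_1\|+\Lambda\|\zeta_1-\bar F_b\eta_1\|-\|\bar F_a\eta_1-K_S(\xi,\omega(u),t\zeta_1)\zeta_1\|
\]
is nonnegative. By Lemma~\ref{lem:local}, the margin is a Lipschitz function of $(\xi_{S''},t,\eta_1,\zeta_1,u_{S''})$. A Lipschitz constant $L_S$ can be computed from $L$, $q$, $\Lambda$, $M$, the dimensions and the weights of $K_S$.

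The finite-dimensional variables range over a bounded semialgebraic set. Quantifier elimination gives a point of this set in each cell of a grid that meets it. The inputs are approximated in $\rho$ by piecewise constant functions with values in a finite grid. In this way the verifier computes a finite $\kappa$-net of the domain. At each net point it computes a lower bound for the margin that is accurate to within $\kappa$, using Euler's method, projected onto $\X$, with its standard error bound. It accepts if all these lower bounds exceed $L_S\kappa$. Acceptance implies \eqref{eq:block}, so Proposition~\ref{prop:sound} applies.

For the gains constructed above, the left side of \eqref{eq:block} is at most $5J$ and the right side equals $6J$. By \eqref{eq:coercive}, the margin is at least $J/t\ge1/c_1$. Since the gains come from a finite list, one mesh size independent of $N$ leads to acceptance for all blocks. The time spent on each block is therefore bounded independently of $N$.
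\end{proof}

\begin{remark}
Recall that Assumption~\ref{as:det} is necessary for robustness. So for a family of networks on a hereditarily hyperfinite class that satisfy Assumption~\ref{as:reg} uniformly, three properties are equivalent, each with constants independent of $N$: detectability, the existence of any robust estimator, and the existence of an observer with properties (i)--(iii). For fixed constants, this observer can also be found in polynomial time. The weights $\alpha_S$ are obtained by rounding a solution of a linear program with $O(N)$ variables, and each gain is obtained by testing the members of the finite list. We make no claim about gradient-based training.
\end{remark}

\section{Necessity of the Graph Condition}

The networks in this section have $f=g=0$ and satisfy
\begin{equation}\label{eq:static}
\|x-x'\|\le c\|h(x)-h(x')\|\qquad\text{for all }x,x'\in\X,
\end{equation}
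with $c$ independent of $N$, except where stated otherwise. This implies Assumption~\ref{as:det} with $\mu_0=1$ and $C_0=\max(e,c^2)$.

\subsection{Distributed Estimation}

\begin{theorem}\label{thm:sharp}
Let $\G$ be a class of bounded degree that is not hereditarily hyperfinite. There are structural constants such that, for every $r$, some network on a graph in $\G$ has $f=g=0$, satisfies Assumptions~\ref{as:reg} and~\ref{as:det}, and has the following property. If each $\hat x_i$ is any function of the noise-free outputs in $\B_r(i)$, then $\|\hat x-x\|^2>\frac12\|x\|^2$ for some $x\in\X$.
\end{theorem}

\begin{proof}
\emph{An expanding subgraph.} Fix an $\varepsilon$ for which Definition~\ref{def:hyper} fails, and let $s=D^{r+1}$. Take an induced subgraph of some $G\in\G$ that cannot be broken into components of at most $s$ nodes by deleting a fraction $\varepsilon$ of its nodes. Repeatedly set aside a nonempty set $F$ of at most $s$ nodes that has fewer than $\varepsilon|F|$ outside neighbors among the remaining nodes, and delete those neighbors. This process cannot exhaust the subgraph. It therefore stops at a nonempty set $U$ such that
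\begin{equation}\label{eq:expand}
|F^+|\ge(1+\varepsilon)|F|\qquad\text{for all }F\subset U\text{ with }|F|\le s,
\end{equation}
where $F^+=\B_1(F)\cap U$.

\emph{A matrix over a finite field.} Let $n=\lceil3/\varepsilon\rceil$ and $c_2=2^{n+2}+2n(D+1)$, and fix a prime $p\ge6c_2D^4$. These numbers do not depend on $r$. Let $H$ be a matrix over $\mathbb F_p$ with $n+2$ rows and $n$ columns for each node of $U$. An entry is zero unless the nodes of its row and column are equal or adjacent. The remaining entries are independent and uniform. We show that, with positive probability, both of the following hold.
\begin{enumerate}[(a)]
\item If a vector $k$ is nonzero at exactly $j$ nodes, then $Hk$ has at least $j$ nonzero entries.
\item No linear combination of the rows of at most $s$ nodes is a standard basis vector.
\end{enumerate}

Call a nonempty set $F\subset U$ a \emph{cluster} if it is connected when nodes at distance at most two are joined. Any set of nodes splits into maximal clusters $F$, and the corresponding sets $F^+$ are disjoint. So it suffices to avoid, for each cluster $F$, the event $E_F$ that one of the following occurs.
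\begin{itemize}
\item For some $k$ that is nonzero at exactly the nodes of $F$, fewer than $|F|$ of the entries of $Hk$ at those nodes are nonzero.
\item We have $|F|\le s$, and some combination of rows, whose coefficients are nonzero at exactly the nodes of $F$, is a standard basis vector.
\end{itemize}
For a fixed $k$, the $(n+2)|F|$ entries in the first item are independent and uniform. That item therefore has probability at most
\[
p^{n|F|}\,2^{(n+2)|F|}\,p^{-(n+1)|F|}.
\]
A fixed combination in the second item is uniformly distributed on the $n|F^+|$ columns of $F^+$, and $n|F^+|\ge(n+3)|F|$ by \eqref{eq:expand}. That item therefore has probability at most
\[
p^{(n+2)|F|}\,n(D+1)|F|\,p^{-(n+3)|F|}.
\]
Together these give $\Pr(E_F)\le(c_2/p)^{|F|}$.

The event $E_F$ depends only on the rows at $F$. By the Lov\'asz local lemma \cite{AS}, all these events can be avoided if there are numbers $\lambda_F\in[0,1)$ with
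\[
\Pr(E_F)\le\lambda_F\prod_{F'\cap F\ne\emptyset}(1-\lambda_{F'}).
\]
Take $\lambda_F=(2c_2/p)^{|F|}$. A node lies in at most $D^{4j}$ clusters of size $j$, as one sees by walking around a spanning tree. Hence $\sum_{F\ni i}\lambda_F\le\sum_{j\ge1}3^{-j}=1/2$ for each $i$, and the product above is at least $2^{-|F|}$. The condition holds, so we may fix $H$ with properties (a) and (b). We regard its entries as integers in $[0,p-1]$.

\emph{The network.} Let $n_x=n$ and $\chi=\frac{p-1}2x_U$. A node outside $U$ measures its own state. A node in $U$ measures the real and imaginary parts of its own entries of
\[
\exp(2\pi\mathrm i\chi)\qquad\text{and}\qquad\exp(2\pi\mathrm iH\chi/p),
\]
where the exponentials act entrywise. After padding the outputs with zeros, Assumption~\ref{as:reg} holds with constants that depend only on $n$, $p$ and $D$.

To prove \eqref{eq:static}, write $\chi-\chi'=k+\delta$, where $k$ is an integer vector, $\|k\|_\infty\le p-1$ and $\|\delta\|_\infty\le1/2$. The first group of outputs gives $4\|\delta\|\le\|h(x)-h(x')\|$. Suppose that $k$ is nonzero at exactly $j$ nodes. Then the same is true modulo $p$, and $\|k\|^2\le np^2j$. By (a), at least $j$ entries of $\exp(2\pi\mathrm iHk/p)-\mathbf 1$ have modulus at least $4/p$. Therefore
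\[
\|k\|\le c\,\|\exp(2\pi\mathrm iHk/p)-\mathbf 1\|\le c'\bigl(\|h(x)-h(x')\|+\|\delta\|\bigr),
\]
where $c$ and $c'$ depend only on $n$, $p$ and $D$. This proves \eqref{eq:static}.

\emph{The lower bound.} Let $\chi$ be uniform on the integer points of its range, and let $x=0$ outside $U$. The outputs in $\B_r(i)$ are then determined by the entries of $H\chi$ modulo $p$ at no more than $s$ nodes. By (b), each single coordinate of $x_i$ is independent of these entries. Each coordinate also has mean zero. Hence $\mathbb E\|\hat x_i-x_i\|^2\ge\mathbb E\|x_i\|^2$ for every $i$. Summing over $i$ and using $\mathbb E\|x\|^2>0$ completes the proof.
\end{proof}

A robust estimator started from $\hat x_0=0$ achieves $\|\hat x-x\|^2\le\frac12\|x\|^2$ by a time that depends only on $C$ and $\mu$. If measurements travel through the graph at bounded speed, only those within a bounded distance have reached a given node by then. Theorem~\ref{thm:sharp} thus excludes constants independent of $N$ for all such estimators, even if every node knows the whole model. When $f=g=0$, the observer \eqref{eq:flow}--\eqref{eq:jump} has speed at most $(R+1)/\tau$. Consequently, \emph{for a class of bounded degree, conclusions (i)--(iii) of Theorem~\ref{thm:main} hold for all structural constants if and only if the class is hereditarily hyperfinite}.

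\begin{remark}
The obstruction is nonlinear. If $h$ is linear and satisfies \eqref{eq:static}, a bounded number of local gradient steps halves the error on any graph of bounded degree. The matrix $H$ is a random sparse parity-check matrix in the spirit of \cite{Gallager}. Linear maps over finite fields were used in a related way by Bartholdi \cite{Bartholdi} to characterize amenable groups.
\end{remark}

\subsection{Certificates of Arbitrary Form}

Theorem~\ref{thm:sharp} leaves open whether centralized observers could have short certificates on all graphs of bounded degree. To address this, we use two known facts.

First, there are $\varepsilon>0$ and a polynomial-time map from Boolean formulas to 3CNF formulas, with five occurrences of each variable, that has two properties \cite{ALMSS,Feige}. It preserves satisfiability, and if the original formula is unsatisfiable, then every assignment violates at least a fraction $\varepsilon$ of the new clauses. Second, graphs of every size with bounded degree and with Laplacian spectral gap bounded below can be constructed in polynomial time; see \cite{Dinur}.

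\begin{theorem}\label{thm:hard}
There are structural constants and a polynomial-time map from Boolean formulas to networks that have $f=g=0$ and polynomial outputs, and satisfy Assumption~\ref{as:reg}, such that:
\begin{enumerate}[(i)]
\item if the formula is unsatisfiable, then Assumption~\ref{as:det} holds;
\item if the formula is satisfiable, then no estimator converges for all initial states, even without noise.
\end{enumerate}
Hence, unless $\mathrm{NP}=\mathrm{coNP}$, no sound certificate system for the existence of a convergent estimator has polynomial-size, polynomial-time checkable certificates for all polynomial networks that satisfy both assumptions with these constants.
\end{theorem}

\begin{proof}
Apply the first map. Create a node with a scalar state $a_k$ for each variable and a node with a scalar state $b_j$ for each clause. Join each clause to its variables, and join the clause nodes to one another by a graph with a spectral gap. Give the literals of variable $k$ the values $\pm a_k$, and let $\psi_j(a)$ be the product of $(1-l)/2$ over the three literal values $l$ of clause $j$. The outputs are all $a_k$, all products $\psi_j(a)b_j$, and the differences $b_j-b_{j'}$ for adjacent clause nodes.

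If $a\in\{-1,1\}^{\text{variables}}$ is a satisfying assignment, then every $\psi_j(a)$ vanishes. The states $(a,\mathbf 1)$ and $(a,-\mathbf 1)$ then have the same output, which proves (ii).

Now suppose the formula is unsatisfiable. For two states $(a,b)$ and $(a',b')$, let $Y$ be the norm of the output difference, and put $\eta=b-b'$. We write $c$ for constants independent of the formula. Clearly $\|a-a'\|\le Y$. The identity
\[
\psi_j(a)\eta_j=\bigl(\psi_j(a)b_j-\psi_j(a')b_j'\bigr)+\bigl(\psi_j(a')-\psi_j(a)\bigr)b_j'
\]
then gives $\|(\psi_j(a)\eta_j)_j\|\le cY$. Let $F$ be the set of clauses violated by the signs of $a$. It contains at least a fraction $\varepsilon$ of the clauses, and $\psi_j(a)\ge1/8$ on $F$. Hence $\|\eta_F\|\le cY$.

Let $\bar\eta$ be the constant vector with the same mean as $\eta$. The spectral gap gives $\|\eta-\bar\eta\|\le cY$, and therefore
\[
\sqrt\varepsilon\,\|\bar\eta\|\le\|\bar\eta_F\|\le\|\eta_F\|+\|\eta-\bar\eta\|\le cY.
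\]
This proves \eqref{eq:static}, and hence (i). A certificate system as in the statement would place unsatisfiability in NP.
\end{proof}

\section{Conclusion}

We considered uniformly smooth control-affine networks of bounded degree with an invariant box of states. On hereditarily hyperfinite graphs, the detectability that any robust estimator requires is enough to give a distributed neural observer whose error bound is independent of the size of the network and verifiable in linear time. On every other class of bounded-degree graphs, this conclusion fails.

The proof uses the product structure of the state region to splice states across block boundaries, so it does not cover regions defined by a global conserved quantity. The sizes of the neural networks come from compactness arguments, and the verification cost per block may be very large. Quantitative bounds on these costs, and the training of gains that satisfy \eqref{eq:block} on small blocks, remain open.

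\end{document}
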